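\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{Non-adaptive secrecy sum capacity of the degraded Gaussian two-way wiretap channel at all powers, and the capacity region for noise levels within 3 dB}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The degraded Gaussian two-way wiretap channel is studied with non-adaptive stochastic encoders, under individual secrecy and under joint secrecy. Firstly, for every such channel and every pair of powers, we determine the secrecy sum capacity, the largest rate of each user, and the maximum of every weighted sum of rates whose weights are within a factor of four. Secondly, when the eavesdropper's noise variance is at most twice that of each user, we determine both capacity regions completely, again at all powers. In all these cases Gaussian codebooks with power control are optimal, and two power states suffice for each weighted sum. It follows that the rectangle stated as the individual secrecy capacity region by Qi, Dai and Tang is too small at low power on every degraded channel. We give a necessary and sufficient condition for it to be correct. The converses rest on a new sharp entropy inequality in arbitrary dimension, for a functional that Gaussian inputs need not maximize at fixed covariance.
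\end{abstract}

\section{Introduction}
When two terminals transmit to each other at the same time, each can cancel its own signal, while an eavesdropper hears the superposition. Each codeword therefore carries one message and hides another. The two-way wiretap channel, which combines the models of Shannon \cite{Shannon} and Wyner \cite{Wyner}, measures how much secrecy this provides.

Most known results are inner bounds. For weak joint secrecy they are due to Tekin and Yener \cite{TY} and El Gamal et al.\ \cite{EKYE}, and He and Yener \cite{HY} gave outer bounds for Gaussian channels. Strong secrecy was treated by Pierrot and Bloch \cite{PB} and by Hayashi and Chen \cite{HC,CH}. For non-adaptive codes, \cite{HC} gives inner bounds with time sharing and an outer bound from the entropy power inequality. Together these settle the joint secrecy sum capacity of the Gaussian channel in a special case.

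Qi, Dai and Tang \cite{QDT} introduced individual secrecy for this channel, where each message is protected separately. They stated that constant-power Gaussian codebooks achieve the capacity region of the degraded Gaussian channel \cite[Theorem 5]{QDT}. However, their converse lower-bounds the entropy of the eavesdropper's output by treating the sum of the codewords as Gaussian. The step that is really needed is to maximize
\begin{equation}\label{eq:basic}
h(X_1+\sqrt a\,G)+h(X_2+G)-h(X_1+X_2+G),\qquad 0<a\le1,
\end{equation}
over independent power-constrained vectors $X_1,X_2$ of arbitrary dimension, where $G$ is standard Gaussian. The entropy power inequality does not apply directly, because the first two noise variances add up to more than the third. Moreover, Gaussian vectors need not be optimal at fixed covariance (Remark~\ref{rem:skew}). Abbe and Zheng \cite{AZ} found this phenomenon in other networks. Optimality of Gaussian signals with power control cannot be taken for granted either; see \cite{HK} for the interference channel.

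In this paper we solve \eqref{eq:basic} at all powers, together with a family of its weighted combinations. The answer is the concave envelope of the Gaussian value. This gives the secrecy sum capacities and the largest single-user rates of every degraded channel, and the entire capacity regions when the noise variances are within a factor of two. For larger noise ratios, two arcs at the ends of the boundary remain undetermined in general. All results concern non-adaptive codes, which is the model of \cite{QDT}.

The proof uses Stam's projection of score functions \cite{Stam} and a version, for shared noise, of the variance drop lemma of \cite{ABBN,MB}. Tan and Jafar \cite{TJ} recently compared entropies along a path of normalized Gaussian observations to obtain sufficient conditions for the optimality of constant-power signalling on the interference channel. We also deform the observations. The new point is to choose the deformation so that it loses nothing at \emph{either} state of the optimal power control. This keeps the bound exact when constant power is suboptimal.

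Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the main results, Section~\ref{sec:ex} evaluates them in special cases, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{System Model}\label{sec:model}
Logarithms are natural and $C(x)=\frac12\ln(1+x)$. The vector $G$ is standard Gaussian and independent of the inputs. For $i\in\{1,2\}$, the other index is $j$. Inequalities between pairs are coordinatewise.

User 1, user 2 and the eavesdropper receive, respectively,
\[
Y_1=X_1+X_2+Z_1,\qquad Y_2=X_1+X_2+Z_2,\qquad Z=X_1+X_2+Z_e .
\]
The noises are memoryless, centered and Gaussian, with variances $N_1,N_2,N_e$. Throughout, the channel is \emph{degraded}, meaning that $0<N_1,N_2\le N_e$, and the powers $P=(P_1,P_2)$ are positive.

A non-adaptive code of length $n$ has the following parts:
\begin{itemize}
\item independent uniform messages $W_1,W_2$ of rates $R_1,R_2$;
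\item for each user, an encoder that forms $X_i^n$ from $W_i$ and private randomness, with $\E|X_i^n|^2\le nP_i$;
\item for each user, a decoder that estimates $W_j$ from $(W_i,X_i^n,Y_i^n)$.
\end{itemize}

\begin{Definition}
A rate pair is achievable with individual secrecy if some sequence of such codes has vanishing error probability and $I(W_i;Z^n)=o(n)$ for $i=1,2$. For joint secrecy we require $I(W_1,W_2;Z^n)=o(n)$. The closures of the sets of achievable pairs are $\mathcal C^{Ind}$ and $\mathcal C^{J}$.
\end{Definition}

Our codes make the leakage itself vanish, so all results also hold under strong secrecy.

For a pair of powers $p=(p_1,p_2)\ge0$, put
\begin{align*}
\Phi_1(p)&=C(p_1/N_2)+C(p_2/N_e)-C((p_1+p_2)/N_e),\\
\Phi_2(p)&=C(p_1/N_e)+C(p_2/N_1)-C((p_1+p_2)/N_e),\\
\Phi_0(p)&=C(p_1/N_2)+C(p_2/N_1)-C((p_1+p_2)/N_e).
\end{align*}
Then $0\le\Phi_1,\Phi_2\le\Phi_0\le\Phi_1+\Phi_2$. A \emph{power policy} is a random pair $p\ge0$ with finitely many values and $\E p\le P$. For a nondecreasing function $\Phi$, let
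\[
\Phi^*(P)=\sup\{\E\Phi(p):\ p\text{ is a power policy}\}.
\]
This is the upper concave envelope of $\Phi$.

\section{Secrecy capacity of the degraded Gaussian two-way wiretap channel}\label{sec:main}
\subsection{Achievable secrecy rate regions}
Let $\mathcal R^{Ind}$ be the closure of the set of nonnegative pairs that satisfy
\[
R_1\le\E\Phi_1(p),\qquad R_2\le\E\Phi_2(p)
\]
for some power policy. Define $\mathcal R^J$ in the same way with the further constraint $R_1+R_2\le\E\Phi_0(p)$. These are the inner bounds of \cite{TY,QDT,HC} with time sharing.

\begin{Lemma}\label{lem:in}
$\mathcal R^{Ind}\subseteq\mathcal C^{Ind}$ and $\mathcal R^J\subseteq\mathcal C^J$.
\end{Lemma}
\begin{IEEEproof}See Appendix~\ref{app:code}.\end{IEEEproof}

\subsection{An outer bound and an extremal inequality}
From now on, scale the signals so that $N_e=1$, unless $N_e$ is displayed. For independent $X_1,X_2\in\mathbb R^n$, write
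\[
I_i(t)=I(X_i;X_i+\sqrt t\,G),\qquad I_0=I(X_1,X_2;X_1+X_2+G).
\]

\begin{Lemma}\label{lem:out}
The inputs of reliable codes with individual secrecy satisfy
\[
nR_1\le I_1(N_2)+I_2(1)-I_0+o(n),\qquad nR_2\le I_1(1)+I_2(N_1)-I_0+o(n).
\]
With joint secrecy they also satisfy $n(R_1+R_2)\le I_1(N_2)+I_2(N_1)-I_0+o(n)$.
\end{Lemma}
\begin{IEEEproof}See Appendix~\ref{app:code}.\end{IEEEproof}

Lemma~\ref{lem:out} is standard. Our contribution is its evaluation. Let $0<a_i\le b_i\le1$ and $0<m_i<1$. Let $\nu_i$ put mass $m_i$ at the noise level $a_i$ and mass $1-m_i$ at $b_i$. Define
\[
J(X_1,X_2)=\sum_{i=1}^2\int I_i(t)\,d\nu_i(t)-I_0,\qquad
\Phi(p)=\sum_{i=1}^2\int C(p_i/t)\,d\nu_i(t)-C(p_1+p_2).
\]

\begin{Theorem}\label{thm:ineq}
Assume one of the following:
\begin{enumerate}
\item[(H1)] $m_1,m_2\ge1/5$ and $m_1+m_2\ge1$;
\item[(H2)] $b_1\le2a_1$, $b_2\le2a_2$ and $a_1+a_2\ge1$.
\end{enumerate}
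Then, for every $n$ and all independent $X_1,X_2\in\mathbb R^n$ with $\E|X_i|^2\le nP_i$,
\[
J(X_1,X_2)\le n\,\Phi^*(P).
\]
The value $\Phi^*(P)$ is attained by a policy with at most two states. Both powers are positive in one state. In the other state, if there is one, at least one power is zero.
\end{Theorem}
\begin{IEEEproof}See Appendices~\ref{app:main}--\ref{app:move}.\end{IEEEproof}

Gaussian vectors with independent coordinates approach the bound as $n\to\infty$. A point mass can be written with $a_i=b_i$ and $m_i=4/5$. Hence (H1) covers every pair of point masses in $(0,1]$, including \eqref{eq:basic}.

\subsection{Capacity results}
\begin{Theorem}\label{thm:all}
For all $0<N_1,N_2\le N_e$ and all positive powers,
\begin{align}
\max_{\mathcal C^{Ind}}\,(R_1+\tau R_2)&=(\Phi_1+\tau\Phi_2)^*(P),&&\tau\in\{0\}\cup[1/4,1],\label{eq:ind}\\
\max_{\mathcal C^{J}}\,(R_1+\tau R_2)&=((1-\tau)\Phi_1+\tau\Phi_0)^*(P),&&\tau\in\{0\}\cup[1/5,1].\label{eq:joint}
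\end{align}
The same holds with the users exchanged. In particular, the individual and joint secrecy sum capacities are $(\Phi_1+\Phi_2)^*(P)$ and $\Phi_0^*(P)$, and the largest rate of user $i$ is $\Phi_i^*(P)$. Gaussian codebooks with at most two power states achieve each maximum.
\end{Theorem}

\begin{Theorem}\label{thm:region}
If $N_e/2\le N_1,N_2\le N_e$, then $\mathcal C^{Ind}=\mathcal R^{Ind}$ and $\mathcal C^J=\mathcal R^J$ for all positive powers.
\end{Theorem}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:all} and~\ref{thm:region}]
Lemma~\ref{lem:in} gives ``$\ge$'' in \eqref{eq:ind} and \eqref{eq:joint} for all $\tau\in[0,1]$. For \eqref{eq:joint}, use the corner $(\E\Phi_1,\E\Phi_0-\E\Phi_1)$.

For individual secrecy, Lemma~\ref{lem:out} gives $n(R_1+\tau R_2)\le(1+\tau)J+o(n)$. Here $\nu_1$ has mass $1/(1+\tau)$ at $N_2$, $\nu_2$ has mass $\tau/(1+\tau)$ at $N_1$, and the remaining masses are at $1$.

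For joint secrecy, write $R_1+\tau R_2=(1-\tau)R_1+\tau(R_1+R_2)$. Then $n(R_1+\tau R_2)\le J+o(n)$, where $\nu_1$ is the point mass at $N_2$, and $\nu_2$ has mass $\tau$ at $N_1$ and $1-\tau$ at $1$.

For the stated values of $\tau$, (H1) holds, which proves Theorem~\ref{thm:all}. If $N_1,N_2\ge1/2$, then (H2) holds for every $\tau\in[0,1]$, also with the users exchanged. The inner regions are closed, convex and downward closed in the quadrant, so these weighted sums determine them. This proves Theorem~\ref{thm:region}.
\end{IEEEproof}

\begin{Remark}
The bound on $R_1$ uses only the reliability and secrecy of $W_1$. So $\Phi_1^*(P)$ is also the secrecy capacity of the degraded Gaussian wiretap channel whose receiver may jam with any non-adaptive signal of power $P_2$. Structured jamming brings no gain over Gaussian jamming with power control.
\end{Remark}

\section{Constant power and equal noise levels}\label{sec:ex}
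\subsection{When constant power is optimal}
The region stated in \cite[Theorem 5]{QDT} is the rectangle $[0,\Phi_1(P)]\times[0,\Phi_2(P)]$.

\begin{Corollary}\label{cor:rect}
On a degraded channel, this rectangle equals $\mathcal C^{Ind}$ if and only if each of $\Phi_1,\Phi_2$ lies below its tangent plane at $P$ on the whole quadrant. It is strictly smaller whenever
\[
(P_1+N_2)^2+(P_2+N_e)^2>(P_1+P_2+N_e)^2,
\]
and hence at all sufficiently small powers.
\end{Corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:all}, equality holds exactly when $\Phi_i^*(P)=\Phi_i(P)$ for both $i$. This is the tangent condition. The displayed inequality says that the Hessian of $\Phi_1$ at $P$ has negative determinant.
\end{IEEEproof}

\subsection{Equal noise levels}
\begin{Corollary}\label{cor:eq}
Let $N_1=N_2=N_e=1$. Then $\mathcal C^{Ind}=[0,c]^2$ and $\mathcal C^J=\{R\ge0:R_1+R_2\le c\}$, where
\[
c=\max_{0<\vartheta\le1}\frac\vartheta2\ln\frac{(\vartheta+P_1)(\vartheta+P_2)}{\vartheta(\vartheta+P_1+P_2)}.
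\]
Let $x_0\approx1.535$ maximize $(2C(x)-C(2x))/x$, and let $c_0\approx0.1488$ be the maximum. If $P_1=P_2=x$, then $c=c_0x$ for $x\le x_0$ and $c=2C(x)-C(2x)$ for $x\ge x_0$.
\end{Corollary}
\begin{IEEEproof}
Here $\Phi_0=\Phi_1=\Phi_2$, and this function vanishes on the axes. So the second state in Theorem~\ref{thm:ineq} may be taken to be $(0,0)$, which gives the formula for $c$. The function $2C(x)-C(2x)$ vanishes at $0$ and is first convex and then concave. Hence its ratio to $x$ is unimodal.
\end{IEEEproof}

At low power the capacity is thus linear in $x$, while constant power gives only about $x^2/2$. Lowering $N_1$ or $N_2$ adds a concave function to $\Phi_2$ or $\Phi_1$. Therefore the rectangle is correct on every degraded channel with $P_1=P_2\ge x_0N_e$. This includes the numerical example of \cite{QDT}.

\begin{Remark}\label{rem:skew}
Let $U$ be a bounded scalar with mean $0$, variance $1$ and third moment $\beta_3\ne0$. By \cite{GWSV},
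\[
I(U;\sqrt x\,U+G)=C(x)-\beta_3^2x^3/12+O(x^4).
\]
For independent copies $X_1,X_2$ of $\sqrt x\,U$, this gives
\[
I_1(1)+I_2(1)-I_0=2C(x)-C(2x)+\beta_3^2x^3/6+O(x^4).
\]
So skewed inputs beat Gaussian inputs of the same variance. Theorem~\ref{thm:ineq} shows that such gains never exceed the gain from power control, in any dimension.
\end{Remark}

\section{Conclusion}\label{sec:con}
For non-adaptive codes, Gaussian codebooks with power control achieve the individual and joint secrecy sum capacities and the largest single-user rates of every degraded Gaussian two-way wiretap channel. They achieve the whole capacity regions when $N_e\le2\min(N_1,N_2)$. For larger noise ratios, we have not proved \eqref{eq:ind} for $0<\tau<1/4$ or \eqref{eq:joint} for $0<\tau<1/5$ in general. Adaptive codes and non-degraded channels are not covered.

\appendices
\section{Proof of Lemmas~\ref{lem:in} and~\ref{lem:out}}\label{app:code}
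\subsection{Proof of the achievability}
Fix $p>0$ and independent $X_i\sim\N(0,p_i)$. Put $C_i=C(p_i/N_j)$. Then
\[
\Phi_i(p)=C_i-I(X_i;Z)>0,\qquad \Phi_0(p)=C_1+C_2-I(X_1,X_2;Z).
\]
User $i$ draws $e^{nR_i'}$ i.i.d.\ Gaussian codewords for each message, where $R_i'=C_i-R_i-\epsilon$, and sends one of them at random. The other user cancels its own signal and decodes with vanishing average error.

Suppose that the users choose uniformly from independent random codebooks of rates $\varrho_1,\varrho_2$. Jensen's inequality, applied to the codewords not chosen, bounds the expected divergence of $Z^n$ from the i.i.d.\ output law by
\[
\E\ln\Big(1+\sum_{\emptyset\ne\mathcal S\subseteq\{1,2\}}\exp\Big[\imath(X^n_{\mathcal S};Z^n)-n\sum_{i\in\mathcal S}\varrho_i\Big]\Big),
\]
where $\imath$ is the information density. Use $\ln(1+\sum x_l)\le\eta^{-1}\sum x_l^\eta$ with a small $\eta>0$. The bound vanishes exponentially if $\varrho_i>I(X_i;Z)$ for both $i$ and $\varrho_1+\varrho_2>I(X_1,X_2;Z)$.

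Apply this with rates $(R_1',R_2+R_2')$ to bound $I(W_1;Z^n)$, symmetrically for $W_2$, and with $(R_1',R_2')$ to bound $I(W_1,W_2;Z^n)$. For small $\epsilon$, the conditions hold if $R_i<\Phi_i(p)$ and, in the joint case, $R_1+R_2<\Phi_0(p)$. The average codebook powers converge in probability to $p_i$. So some codebooks have vanishing error and leakage and powers $p_i+o(1)$. Concatenating independent codes and using continuity in $p$ proves Lemma~\ref{lem:in}.

\subsection{Proof of the converse}
Omit the superscript $n$ and put $T_i=X_i+Z_j$. The pair $(W_j,X_j)$ is independent of $(W_i,T_i)$, so Fano's inequality gives $nR_i\le I(W_i;T_i)+o(n)$. By degradedness, $I(X_1;Z|W_1)\le I(X_1;T_1|W_1)$. Hence
\[
I(W_1;T_1)-I(W_1;Z)\le I(X_1;T_1)-I(X_1;Z)=I_1(N_2)+I_2(1)-I_0 .
\]
User 2 is symmetric. With $W=(W_1,W_2)$, conditional independence and degradedness give
\[
I(X_1,X_2;Z|W)\le\sum_iI(X_i;Z|X_j,W)\le\sum_iI(X_i;T_i|W_i).
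\]
Therefore $\sum_iI(W_i;T_i)-I(W;Z)\le I_1(N_2)+I_2(N_1)-I_0$. The secrecy constraints now give Lemma~\ref{lem:out}.

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:main}
We may assume that the inputs are bounded and centered. Indeed, truncation and centering do not increase power, and $h(X+\sqrt t\,G)$ is continuous in $X\in L^2$. (It is lower semicontinuous because mutual information is. It is upper semicontinuous because divergence from a Gaussian is lower semicontinuous and second moments converge.)

\subsection{Configurations}
Fix $m_1,m_2$ and one of the two hypotheses. A \emph{configuration} $\xi$ consists of reference powers $K_1,K_2>0$ and levels $0<a_i\le b_i\le1$ that satisfy this hypothesis. Put
\begin{gather*}
s=1+K_1+K_2,\qquad F_i(k)=\int\ln(k+t)\,d\nu_i(t),\qquad\lambda_i=F_i'(K_i)-1/s>0,\\
L(k_1,k_2)=\sum_i\big(F_i(k_i)-\lambda_ik_i\big)-\ln(1+k_1+k_2).
\end{gather*}
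Then $K$ is a critical point of $L$. Call $\xi$ \emph{admissible} if $K$ maximizes $L$ on $[0,\infty)^2$. Any other maximizer is called a \emph{rival}.

\begin{Lemma}\label{lem:rival}
At an admissible configuration, the Hessian of $L$ at $K$ is negative definite. There is at most one rival $k$, and it satisfies $k_1k_2=0$, $k_1<K_1$ and $k_2<K_2$.
\end{Lemma}
\begin{IEEEproof}See Appendix~\ref{app:rival}.\end{IEEEproof}

Fix independent centered vectors $U_1,U_2\in\mathbb R^n$, either bounded or Gaussian. At a configuration $\xi$, put $X_i=\sqrt{K_i}\,U_i$, $T_{it}=X_i+\sqrt t\,G$ and $S=X_1+X_2+G$. Define
\[
\Psi(\xi)=\sum_i\int D\big(T_{it}\,\|\,\N(0,(K_i+t)I)\big)\,d\nu_i(t)-D\big(S\,\|\,\N(0,sI)\big).
\]
The divergence of $T_{it}$ depends on $\xi$ only through $K_i/t$. Expanding the divergences gives
\begin{equation}\label{eq:Psi}
\Psi(\xi)=n\Phi(K)+\tfrac12\sum_i\lambda_i\big(\E|X_i|^2-nK_i\big)-J(X_1,X_2).
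\end{equation}
For $X_i\sim\N(0,k_iI)$, this equals $\frac n2(L(K)-L(k))$. We shall prove that
\begin{equation}\label{eq:goal}
\Psi(\xi)\ge0\quad\text{at every admissible }\xi,\text{ for all }U_1,U_2 .
\end{equation}

\subsection{A Fisher information inequality with shared noise}
Keep $U_1,U_2$ fixed. A \emph{move} is given by real numbers $\kappa_1,\kappa_2$ and a number $v_{it}\ge0$ for each atom $t$ of $\nu_i$. It is the path on which $\ln K_i$ decreases at constant speed $\kappa_i$ and $\ln(K_i/t)$ decreases at the constant speed given by the initial value of $v_{it}/t$. If $a_i=b_i$, there is one atom and the two levels move together. A dot denotes the derivative at the start of the path. Thus
\[
\dot t=v_{it}-t\kappa_i .
\]
Write $\mu_{it}=\nu_i(\{t\})$.

\begin{Lemma}\label{lem:fisher}
Let $w_{it}\ge0$ satisfy $\sum_tw_{it}\le1$ for each $i$ and $\sum_{i,t}tw_{it}\le1$. Let $\gamma_{it}$ be real and put $\theta_i=\sum_tw_{it}\gamma_{it}$. Then $\dot\Psi\le0$ for the move
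\begin{equation}\label{eq:move}
v_{it}=\frac{w_{it}\gamma_{it}^2(K_i+t)^2}{s^2\mu_{it}},\qquad
\kappa_i=\frac2s\big(\theta_i(K_i+1)+\theta_jK_j\big)-1 .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
Use the inner product $\langle u,u'\rangle=\E[u\cdot u']$. With $f$ denoting densities, let
\[
r=S+s\nabla\ln f_S(S),\qquad u_{it}=T_{it}+(K_i+t)\nabla\ln f_{T_{it}}(T_{it}),\qquad x_i=\langle r,X_i\rangle-K_i\,\E\operatorname{div}r .
\]
The functions defining $r$ and $u_{it}$ are smooth with bounded derivatives, which justifies the calculations below. Also $\E r=0$.

Since $t\le1$, we can write $G=G_t+G'$ with independent Gaussian parts of variances $t$ and $1-t$, and realize $T_{it}$ as $X_i+G_t$. Integration by parts gives $\langle r,G_t\rangle=t\,\E\operatorname{div}r$ and
\[
\langle r,\nabla\ln f_{T_{it}}(T_{it})\rangle=\langle r,\nabla\ln f_S(S)\rangle=-\E\operatorname{div}r .
\]
Consequently
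\begin{equation}\label{eq:pair}
\langle r,u_{it}\rangle=x_i,\qquad\|r\|^2=x_1+x_2,\qquad\langle r,S\rangle=x_1+x_2+s\,\E\operatorname{div}r .
\end{equation}

Put $r_0=\E[r|G]$ and $r_i=\E[r|X_i,G]-r_0$. These are mutually orthogonal projections of $r$, so $\|r_0\|^2+\|r_1\|^2+\|r_2\|^2\le\|r\|^2$. Since $r_0$ is centered, its Hermite expansion gives $\|\E[r_0|G_t]\|^2\le t\|r_0\|^2$. Also $\E[r_i|X_i,G_t]$ is orthogonal to every function of $G_t$. Hence
\[
2\gamma_{it}x_i-\gamma_{it}^2\|u_{it}\|^2\le\|\E[r|X_i,G_t]\|^2\le\|r_i\|^2+t\|r_0\|^2 .
\]
Multiplying by $w_{it}$, summing and using \eqref{eq:pair}, we obtain
\begin{equation}\label{eq:fisher}
\sum_i(2\theta_i-1)x_i-\sum_{i,t}w_{it}\gamma_{it}^2\|u_{it}\|^2\le0 .
\end{equation}

Let $D_{it}$ and $D_S$ be the divergences in $\Psi$. De Bruijn's identity gives the first formula below. The second follows from $\partial h(S)/\partial\ln K_i=-\frac12\langle X_i,\nabla\ln f_S(S)\rangle$ and \eqref{eq:pair}:
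\begin{equation}\label{eq:deriv}
\frac{dD_{it}}{d\ln(K_i/t)}=\frac{t\|u_{it}\|^2}{2(K_i+t)^2},\qquad
\frac{\partial D_S}{\partial\ln K_i}=\frac{\langle r,X_i\rangle}{2s}-\frac{K_i\langle r,S\rangle}{2s^2}=\frac{x_i}{2s}-\frac{K_i(x_1+x_2)}{2s^2}.
\end{equation}
Substituting \eqref{eq:move} shows that $2s^2\dot\Psi$ is the left side of \eqref{eq:fisher}.
\end{IEEEproof}

\subsection{Descent}
\begin{Lemma}\label{lem:move}
At every admissible configuration there is a move, with some $v_{it}>0$, that has the following properties.
\begin{enumerate}
\item[(M1)] $\dot\Psi\le0$ for all $U_1,U_2$. If there is a rival $k$, then $\dot\Psi=0$ when $X_i\sim\N(0,k_iI)$.
\item[(M2)] If $b_i=1$, then $v_{ib_i}\le\kappa_i$.
\item[(M3)] Under (H2), if $b_i=2a_i$, then $v_{ib_i}\le2v_{ia_i}$.
\item[(M4)] Under (H2), if $a_1+a_2=1$, then $\dot a_1+\dot a_2>0$.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}See Appendix~\ref{app:move}.\end{IEEEproof}

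We now prove \eqref{eq:goal}. Suppose that $\Psi(\xi_0)<0$ at an admissible $\xi_0$. Put $Q=\sum_i(K_i/a_i+K_i/b_i)$, and choose $\epsilon>0$ with $\Psi+\epsilon Q<0$ at $\xi_0$.

In the coordinates $K_i\le K_i/b_i\le K_i/a_i$, the function $\Psi$ extends continuously to $K_1K_2=0$. It is nonnegative there, because $D_S$ is then a single-user divergence at level $1$, and $D_{it}$ is nondecreasing in $K_i/t$. Admissibility is a closed condition. Hence $\Psi+\epsilon Q$ attains its minimum over the admissible configurations with $Q\le Q(\xi_0)$. Let $\xi$ be a minimizer.

Take the move of Lemma~\ref{lem:move} at $\xi$ and add a small $\eta>0$ to both $\kappa_i$. This leaves $\dot Q<0$ unchanged. By \eqref{eq:deriv}, it adds $\eta\|r\|^2/(2s^2)$ to $\dot\Psi$. For small $\eta$, we still have $\dot\Psi+\epsilon\dot Q<0$ and (M2)--(M4). The constraints $a_i\le b_i\le1$ and $b_i\le2a_i$ are linear in the logarithms of the coordinates. So the path consists of configurations for a short time.

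It remains to check admissibility. Let $\Psi_\zeta$ denote $\Psi$ for $U_i\sim\N(0,\zeta_iI)$, where $\zeta\ge0$. We need $\Psi_\zeta\ge0$ for all $\zeta$, for a short time.
\begin{itemize}
\item At $\zeta=(1,1)$, the value and the $\zeta$-gradient vanish along the whole path, and the Hessian is positive definite near $\xi$. This handles a fixed neighborhood of $(1,1)$.
\item Since $\lambda_i>0$, we have $\Psi_\zeta\to\infty$ as $|\zeta|\to\infty$, uniformly near $\xi$.
\item At a rival $k$, we have $r=(1-s/(1+k_1+k_2))S\ne0$, so $\dot\Psi_\zeta>0$. By continuity, $\Psi_\zeta$ increases for a short time on a fixed neighborhood of the rival.
\item On the remaining compact set, $\Psi_\zeta$ starts strictly positive.
\end{itemize}
Thus the path stays admissible while $Q$ and $\Psi+\epsilon Q$ decrease. This contradicts minimality and proves \eqref{eq:goal}.

\subsection{Completion of the proof}
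The function $\Phi$ is continuous, nondecreasing and of logarithmic growth. So allowing arbitrary laws of $p$ does not change $\Phi^*(P)$. By tightness and uniform integrability an optimal law exists, and we may take $\E p=P$. Let $\lambda/2$ be a supergradient of $\Phi^*$ at $P$. The optimal law is supported on the maximizers of $2\Phi(k)-\lambda\cdot k$.

These maximizers cannot include both $(k_1,0)$ and $(0,k_2)$ with $k_1,k_2>0$. Otherwise, the first-order conditions would give
\[
\frac1{1+k_1}<F_1'(0)-\lambda_1\le\frac1{1+k_2}<F_2'(0)-\lambda_2\le\frac1{1+k_1}.
\]
Since $P>0$, some maximizer $K$ therefore has both coordinates positive. With the given levels, it forms an admissible configuration whose multipliers are $\lambda$. By \eqref{eq:Psi} and \eqref{eq:goal},
\[
J(X_1,X_2)\le n\Phi(K)+\tfrac n2\lambda\cdot(P-K)=n\Phi^*(P).
\]
The statement about the two states follows from Lemma~\ref{lem:rival}.

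\section{Proof of Lemma~\ref{lem:rival}}\label{app:rival}
For $z>0$, let $k_i(z)$ maximize $F_i(k)-(\lambda_i+z)k$ over $k\ge0$. This function is continuous, and it is strictly decreasing until it reaches zero. Put
\[
\sigma(z)=1+k_1(z)+k_2(z),\qquad\psi(z)=z\sigma(z).
\]
Insert $-\ln\sigma=\max_{z>0}(1+\ln z-z\sigma)$ into $L$ and maximize over $k$ first. The result is a function $\Lambda(z)$ with $z\Lambda'(z)=1-\psi(z)$. The maximizers of $L$ are the points $k(z)$ at which $z$ maximizes $\Lambda$.

Let $z_*$ be the first point at which some $k_i(z)$ vanishes. The point $K$ corresponds to $z=1/s<z_*$. On $[z_*,\infty)$, the function $\psi$ is strictly increasing. Indeed, if only $k_i$ is positive, then
\[
\psi=\int\frac{1+k_i}{k_i+t}\,d\nu_i(t)-\lambda_i(1+k_i),
\]
which is strictly decreasing in $k_i$. If both vanish, then $\psi=z$. So there is at most one maximizer on the axes, and both of its coordinates are smaller than those of $K$.

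On $(0,z_*)$, put $V_i=1/\int(k_i+t)^{-2}d\nu_i$ and $H_i=\int(k_i+t)^{-3}d\nu_i$. Then
\[
\psi'=\sigma-z(V_1+V_2),\qquad\psi''=-2(V_1+V_2)+2z\sum_iH_iV_i^3 .
\]
We claim that
\begin{equation}\label{eq:claim}
\psi\le1\text{ and }\psi'=0\quad\Longrightarrow\quad\psi''<0 .
\end{equation}
At such a point $z=\sigma/(V_1+V_2)$ and $V_1+V_2\ge\sigma^2$. We must show that
\begin{equation}\label{eq:third}
\sigma\sum_iH_iV_i^3<(V_1+V_2)^2 .
\end{equation}

\emph{Under (H1).} Put $m=m_i$ and $\rho=(k_i+b_i)/(k_i+a_i)\ge1$. Then
\[
(1+m(\rho^2-1))^2-(1+m(\rho^3-1))=m(\rho-1)\big[m(\rho-1)(\rho+1)^2-\rho^2+\rho+1\big].
\]
For $m\ge1/5$, the bracket is at least $(\rho(\rho-2)^2+4)/5>0$. Thus $H_iV_i^2\le k_i+b_i<\sigma$, which gives \eqref{eq:third}.

\emph{Under (H2).} By homogeneity, measure all $k_i+t$ in units of $\sigma$. They then lie in $[\ell_i,\min(1,2\ell_i)]$, where $\ell_1+\ell_2\ge1$, and $V_1+V_2\ge1$. Put $c_i=1/(\ell_i(1+\ell_i))$. For $1\le x\le1/\ell_i$ we have $x^3\le x^2+c_i(x^2-1)$. Also $1-V_i\le V_j/(V_1+V_2)$. Hence
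\[
\sum_iH_iV_i^3\le\sum_i\big(V_i^2+c_iV_i^2(1-V_i)\big)\le V_1^2+V_2^2+V_1V_2\,\frac{c_1V_1+c_2V_2}{V_1+V_2}.
\]
It suffices to show that the last fraction is less than $2$. If both $\ell_i\ge1/2$, it is at most $4/3$. Otherwise, say $\ell=\ell_1<1/2<\ell_2$. Using $V_1\le4\ell^2$ and $\ell/(1+\ell)\le\ell-2\ell^2/3$, the fraction is at most
\[
\tfrac43+4\ell^2\big(c_1-\tfrac43\big)\le\tfrac43+4\ell-8\ell^2\le\tfrac{11}6 .
\]
This proves \eqref{eq:claim}.

At a maximizer of $\Lambda$ in $(0,z_*)$, we have $\psi=1$ and $\psi'\ge0$. If $\psi'=0$, then \eqref{eq:claim} makes $\Lambda$ strictly increasing nearby, which is impossible. So $\psi'>0$. At $K$ this means $V_1+V_2<s^2$, which is the negative definiteness of the Hessian. Between two such maximizers, $\psi$ would have a local minimum below $1$, contrary to \eqref{eq:claim}. So $K$ is the only interior maximizer.

\section{Proof of Lemma~\ref{lem:move}}\label{app:move}
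\subsection{There is no rival}
If some $a_i<1$, take $v_{ia_i}=1$ and set all other speeds to zero. Then (M1) follows from \eqref{eq:deriv}, and (M2)--(M4) are immediate.

If $a_1=a_2=1$, use Lemma~\ref{lem:fisher} with $w_{i1}=(K_i+1)^2/s^2$ and $\gamma_{i1}=1/w_{i1}$. The weights sum to less than $1$ by Lemma~\ref{lem:rival}, and $v_{i1}=\kappa_i=1$.

\subsection{Moves that are exact at the rival}
From now on, let $k$ be the rival. Put
\[
\sigma=1+k_1+k_2,\qquad\delta_i=\frac{K_i-k_i}{s-\sigma},\qquad\gamma_{it}=\frac{k_i+t}{\sigma\delta_i},\qquad y_{it}=\frac{(K_i+t)(k_i+t)}{s\sigma\delta_i}.
\]
Then $\delta_i>0$ and $\delta_1+\delta_2=1$. Given weights as in Lemma~\ref{lem:fisher}, put $\pi_i=\sum_tw_{it}(k_i+t)/\sigma$. In \eqref{eq:move} we then have
\[
\theta_i=\pi_i/\delta_i,\qquad v_{it}=w_{it}y_{it}^2/\mu_{it}.
\]
For $X_i\sim\N(0,k_iI)$, we have $x_i=n\delta_i(s-\sigma)^2/\sigma$ and $\|u_{it}\|^2=n\delta_i^2(s-\sigma)^2/(k_i+t)$. So the left side of \eqref{eq:fisher} equals $n(\pi_1+\pi_2-1)(s-\sigma)^2/\sigma$. Therefore \emph{(M1) holds whenever $\pi_1+\pi_2=1$}. Every choice below satisfies this equation. Weights that are not specified are zero.

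Subtracting the first-order conditions at $k$ and at $K$ gives
\begin{equation}\label{eq:kkt}
\sum_t\mu_{it}/y_{it}\le1,\qquad\text{with equality if }k_i>0 .
\end{equation}
Write $\mu_i=\mu_{ia_i}\ge m_i$ and $y_i=y_{ia_i}$. By \eqref{eq:kkt},
\begin{equation}\label{eq:y}
y_{ib_i}\ge1,\qquad y_i\ge\mu_i+(1-\mu_i)\,y_i/y_{ib_i},\qquad y_i\le1\text{ if }k_i>0 .
\end{equation}

\emph{Fact 1: if $a_1+a_2\le1$ and $\mu_1,\mu_2\ge1/5$, then $\mu_1+\mu_2<1$.}

Put $g_i=\delta_iy_i=(K_i+a_i)(k_i+a_i)/(s\sigma)$. Since $y_i/y_{ib_i}\ge g_i$, \eqref{eq:y} gives $\mu_i(1-g_i)\le y_i\delta_j$. Multiplying the two inequalities gives $\mu_1\mu_2(1-g_1)(1-g_2)\le g_1g_2$. By Cauchy--Schwarz, $\sqrt{g_1}+\sqrt{g_2}\le1$. Hence
\[
(1-g_1)(1-g_2)\ge\sqrt{g_1g_2}\,(2\sqrt{g_1}+\sqrt{g_2})(\sqrt{g_1}+2\sqrt{g_2})\ge9g_1g_2 .
\]
So $\mu_1\mu_2\le1/9$. But $\mu_1+\mu_2\ge1$ would imply $\mu_1\mu_2\ge4/25$. This proves Fact 1.

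In particular, $a_1+a_2\ge1$ under either hypothesis. If $k_2=0$, we may therefore use the \emph{basic weights}
\[
w_{1a_1}=1,\qquad w_{2a_2}=(1-a_1)/a_2,
\]
for which $\pi_1=(k_1+a_1)/\sigma$ and $\pi_2=(1-a_1)/\sigma$.

\emph{Fact 2: if $\pi_i\ge1/2$, then $\kappa_i\ge0$.}

Indeed, $y_{ib_i}\ge1$ gives $\delta_i\le(K_i+1)/s$, so $\theta_i(K_i+1)\ge s\pi_i$.

\emph{Fact 3: with the basic weights, $a_1<b_1=1$ implies $\kappa_1\ge0$.}

Put $\rho=(K_1+1)/(K_1+a_1)$, so that $\pi_1\le1/\rho$. By \eqref{eq:y},
\[
\frac{\theta_1(K_1+1)}s=\rho y_1\ge\mu_1\rho+(1-\mu_1)\pi_1,\qquad
\frac{\theta_2K_2}s=\pi_2-\frac{1-a_1}s\ge\frac1\rho-\pi_1 .
\]
The sum is at least $\mu_1\rho+(1-\mu_1)/\rho$. Under (H1), this is at least $\rho/5+4/(5\rho)\ge4/5$. Under (H2), it is at least $1/\rho\ge1/2$. This proves Fact 3.

\subsection{The case $a_1,a_2<1$}
Only the lower atoms receive weight. So (M3) holds, and (M2) reduces to $\kappa_i\ge0$ when $b_i=1$.

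If $k=(0,0)$ and $a_1,a_2\ge1/2$, take $w_{ia_i}=1/(2a_i)$ and apply Fact 2. Otherwise, label the users so that $k_2=0$ and either $k_1>0$ or $a_1<1/2$, and take the basic weights. Fact 3 handles user 1. Fact 2 handles user 2, unless $\pi_1>1/2$.

Suppose that $\pi_1>1/2$. Then $k_1>0$, so $y_1\le1$, that is, $s\delta_1\ge\pi_1(K_1+a_1)$. Substitute
\[
K_1+a_1=s-K_2-(1-a_1)=s-\delta_2(s-\sigma)-\pi_2\sigma .
\]
This gives $\delta_2(\pi_2s+\pi_1\sigma)\le\pi_2(s+\pi_1\sigma)$. Since $\sigma\ge1$, we obtain $\theta_2\ge1-\pi_1s/(s+\pi_1)$. Also $K_1/\delta_1\ge K_1+K_2=s-1$. Thus
\[
\frac s2\kappa_2\ge1-\frac{\pi_1s}{s+\pi_1}+\pi_1(s-1)-\frac s2=\Big(\pi_1-\frac12\Big)(s-2)+\frac{\pi_1^2}{s+\pi_1}.
\]
This is nonnegative for $s\ge2$. For $1<s<2$, it is nonnegative because $(2-s)(s+\pi_1)\le2$ and $2\pi_1-1\le\pi_1^2$. This proves (M2).

For (M4), assume (H2) and $a_1+a_2=1$. In either choice above both weights equal $1$, and
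\[
\dot a_1+\dot a_2=1-e_1-e_2,\qquad\text{where }e_i=2y_i-y_i^2/\mu_i\le\mu_i\le1 .
\]
If $\mu_1,\mu_2\ge1/5$, Fact 1 gives $e_1+e_2<1$. If some $\mu_i<1/5$, then $y_i/y_{ib_i}\ge1/4$ and \eqref{eq:y} give $y_i\ge(1+3\mu_i)/4>2\mu_i$. Then $e_i<0$, and again $e_1+e_2<1$.

\subsection{The case $a_2=1$}
By symmetry, this is the last case. Condition (M4) is vacuous. Since $L(0,k_2)$ is strictly decreasing in $k_2$, the rival has $k_2=0$. Put $\alpha=K_1+1$, $\beta=K_2+1$ and $\Delta=K_1-k_1$. Note that $\sigma=k_1+1$. We first prove
\begin{equation}\label{eq:two}
s\delta_1\le2K_1,\qquad\beta^2\le s^2\sigma\delta_2 .
\end{equation}

\subsubsection{Consequences of $L(k)=L(K)$}
Let $f(x)=F_1(x)-\ln(1+x)-\lambda_1x$. The optimality of $K$ and $k$ gives
\[
f'(K_1)=-\frac{K_2}{\alpha s},\qquad f'(k_1)\le0,\qquad f(k_1)-f(K_1)=\ln\frac{\alpha\beta}s-\frac{K_1K_2}{\beta s}.
\]
With $\rho_t=(1+x)/(x+t)$, the quantity $-(1+x)^3f''(x)=\int(1-t)\rho_t(1+\rho_t)\,d\nu_1(t)$ is nonincreasing in $x$. So $f'$ is a convex function of $(1+x)^{-2}$. On $[k_1,K_1]$ it follows that
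\[
-f'(x)\ge\frac{K_2}{\alpha s}\cdot\frac{\sigma^{-2}-(1+x)^{-2}}{\sigma^{-2}-\alpha^{-2}} .
\]
Integration gives $f(k_1)-f(K_1)\ge K_2\Delta/(s(\alpha+\sigma))$. On the other hand, $\ln x\le(x-1/x)/2$ for $x\ge1$, so
\[
\ln\frac{\alpha\beta}s-\frac{K_1K_2}{\beta s}\le\frac{K_1K_2^2(\alpha+1)}{2\alpha\beta s}.
\]
Together these give
\begin{equation}\label{eq:tie}
2\alpha\beta\Delta\le K_1K_2(\alpha+1)(\alpha+\sigma).
\end{equation}

The first inequality of \eqref{eq:two} is equivalent to $(\beta-K_1)\Delta\le2K_1K_2$. If $K_1+K_2\ge1$, it follows from $\Delta\le K_1$. Otherwise, \eqref{eq:tie} and $\sigma\le\alpha$ give $\Delta\le K_1K_2(\alpha+1)/\beta$. It then suffices to note that $(\alpha+1)(\beta-K_1)\le2\beta$, because $\beta<2$.

Put $E=1-K_2(K_1+K_2)$. The second inequality of \eqref{eq:two} is equivalent to $\sigma K_1E\le\beta^2sk_1$. We may assume that $E>0$, so that $\beta<2$. Insert $\Delta=K_1\sigma-\alpha k_1$ and $\alpha+\sigma\le(\alpha+1)\sigma$ into \eqref{eq:tie}. This gives
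\[
2\alpha^2\beta k_1\ge K_1\sigma\big[2\alpha(1-K_2)-K_1^2K_2\big]\ge2\alpha K_1\sigma E/\beta ,
\]
where the last step uses $K_1<2\alpha/\beta$. Since $\alpha\le s$, this proves \eqref{eq:two}.

\subsubsection{Condition (M2) for user 2}
We have $w_{21}=\sigma\pi_2$. When $\pi_1=1-\pi_2$, the difference $\kappa_2-v_{21}$ is an affine function of $\pi_2$. Its values at $\pi_2=0$ and $\pi_2=\delta_2$ are
\[
\frac{2K_1}{s\delta_1}-1\qquad\text{and}\qquad1-\frac{\beta^2}{s^2\sigma\delta_2}.
\]
By \eqref{eq:two}, user 2 satisfies (M2) whenever $0\le\pi_2\le\delta_2$.

Write $a=a_1$, $b=b_1$, $d=1-a$ and $\omega=\sigma\delta_2$. If $d=0$, then $k=(0,0)$. Take $w_{i1}=\delta_i$ and apply the preceding argument to each user. If $0<d\le\omega$, take the basic weights. Then $\pi_2\le\delta_2$, Fact 3 handles user 1, and (M3) is immediate.

\subsubsection{The remaining case $d>\omega$}
Put $A=K_1+a$ and $B=1+A/\sigma$. Let $\tilde\mu_t$ be the probability weights proportional to $\mu_{1t}/y_{1t}$. By \eqref{eq:kkt}, $\mu_{1t}\le\tilde\mu_ty_{1t}$, and hence $\sum_t\tilde\mu_ty_{1t}\ge1$. Since $s\delta_1=\alpha-\omega$,
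\begin{equation}\label{eq:yt}
y_{1t}=\frac{\sigma\alpha-(1-t)(\sigma+K_1+t)}{\sigma(\alpha-\omega)} .
\end{equation}
It follows that $B\sum_t\tilde\mu_t(1-t)\le\omega$. In particular, $1-b<\omega<1-a$. Define $\phi\in(0,1)$ by $\omega=1-b+\phi(b-a)$, and take
\[
w_{1a}=\phi,\qquad w_{1b}=1-\phi,\qquad w_{21}=\omega .
\]
These weights satisfy the conditions of Lemma~\ref{lem:fisher}, and $\pi_i=\delta_i$. So $\kappa_1=\kappa_2=1$, and user 2 satisfies (M2). With $\tilde\mu=\tilde\mu_a$, the bound on $\sum_t\tilde\mu_t(1-t)$ and \eqref{eq:two} give, respectively,
\begin{equation}\label{eq:phi}
\phi\ge\tilde\mu\Big(1+\frac{Ad}{\sigma(b-a)}\Big),\qquad\omega\ge\frac{\beta^2}{s^2}\ge\frac1{\alpha^2}.
\end{equation}

\emph{Condition (M2) for user 1.} Let $b=1$. Then $\omega=\phi d$ and $\phi\ge B\tilde\mu$. By \eqref{eq:yt}, $y_{1b}=\alpha/(\alpha-\omega)$ and $(\phi/B)y_{1a}+(1-\phi/B)y_{1b}=1$. Since $\mu_{1a}\le(\phi/B)y_{1a}$, we get $\mu_{1b}\ge(1-\phi/B)y_{1b}$. Therefore
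\[
v_{1b}\le\frac{1-\phi}{(1-\phi/B)(1-\phi d/\alpha)} .
\]
The right side is at most $\kappa_1=1$ exactly when $\sigma d(1-\phi)\le A^2$. We check this under each hypothesis, using $d=\alpha-A$.

Under (H1), $(1-\tilde\mu)/\tilde\mu\le4y_{1a}/y_{1b}\le4A^2/(\sigma\alpha)$. So $0<1-\phi\le1-B\tilde\mu\le(A/\sigma)(4A/\alpha-1)$. Hence
\[
\sigma d(1-\phi)\le\frac{A(\alpha-A)(4A-\alpha)}\alpha=A^2-\frac{A(\alpha-2A)^2}\alpha\le A^2 .
\]
Under (H2), $d\le1/2$. By \eqref{eq:phi} and $1/\alpha\ge2-\alpha$,
\[
A^2-\sigma(d-\omega)\ge\Big(\alpha-\frac12\Big)^2-\frac\alpha2+\frac1\alpha\ge\alpha^2-\frac52\alpha+\frac94>0 .
\]

\emph{Condition (M3).} Let $b=2a$, so that $a\le1/2$. By \eqref{eq:phi},
\[
\frac{v_{1b}}{v_{1a}}=\frac{1-\phi}{1-\tilde\mu}\cdot\frac{\tilde\mu}\phi\cdot\frac{y_{1b}}{y_{1a}}\le\frac{2(1+a/A)}{1+Ad/(\sigma a)} .
\]
It suffices to show that $A^2d/\sigma\ge a^2$. Put $q=\sqrt d\ge1/\sqrt2$. By \eqref{eq:phi}, $\alpha\ge1/q$, so
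\[
\frac{A^2}\sigma\ge\frac{(\alpha-q^2)^2}\alpha\ge\frac{(1-q^3)^2}q .
\]
Finally, $1-q^3=a\big(1+q^2/(1+q)\big)\ge5a/4$. Thus $A^2d/\sigma\ge25qa^2/16>a^2$. This completes the proof.

\end{document}
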